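# The Memory Cost of Random Perturbation at Multiple Privacy Levels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-level perturbation gives each recipient a randomized copy of a table, at a privacy level matching her trust, in such a way that pooling copies is useless. To keep the copies consistent, known methods remember something about each of the n tuples. We ask how much memory is really needed between requests, when the holder can reread the table and adversaries are computationally unbounded. Privacy is measured by (ε, δ)-differential privacy.

If no loss in ε is tolerated, a binary attribute served at m + 1 evenly spaced levels needs √(nm) bits, up to logarithmic factors. This holds for m up to a constant fraction of n and inverse-polynomial δ ≤ n⁻². In particular, serving all levels needs Ω(n) bits.

If ε is bounded by a constant and may grow by a fixed factor 1 + η, then O(log⁶(ns/δ)) bits serve a continuum of levels in polynomial time, where s is the domain size. This holds for uniform perturbation, and for retention and replacement on top of any other per-tuple randomizer. Every count query on a released table has its usual distribution up to error δ. No cryptographic assumption or public random string is used.

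## 1. INTRODUCTION

*Uniform perturbation* keeps each sensitive value with a *retention probability* p and otherwise replaces it by a random value [19]. A data holder with several recipients would like to give each of them a different p. Independent copies are unsafe, because recipients can average the noise away.

Xiao, Tao, and Chen [20] solved this problem by correlating the copies. In their algorithm *multi-pert*, each copy is an ordinary uniform perturbation, and a coalition knows only what its most trusted member knows. Requests may arrive in any order and without limit.

### 1.1 What must the holder remember?

Consistency is paid for in memory. *Multi-pert* keeps a history for every tuple, and takes O(n + m) expected words for n tuples and m levels. Its authors call this optimal for n ≫ m, because the table itself has size Ω(n).

That argument does not say whether the histories are needed. The holder has the table anyway. The histories are an additional secret, which must be protected and kept for as long as requests can arrive.

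A short seed and a cryptographic generator could replace the histories, but the guarantee would become computational. An unbounded adversary who knows the other tuples can typically identify the seed, and then undo the noise on the remaining one. The guarantees of [20] hold against such an adversary, and we keep that standard.

### 1.2 Contributions

We count the bits that the holder keeps between requests, apart from the read-only table. Write ε(p) for the privacy parameter of a single perturbation at level p. A coalition whose highest level is p must see a ((1+η)ε(p), δ)-differentially private view.

1. **Without loss, the cost is about √(nm).** Take a binary attribute, η = 0, and m + 1 evenly spaced levels in [1/4, 1/2], with m at most a small constant times n. Then O(√(nm) log²(n/δ)) bits suffice, with no bound on running time (Theorem 1). For δ ≤ n⁻², Ω(√(nm)) bits are necessary (Theorem 2). The lower bound allows the holder to rewrite its memory, toss fresh coins, and correlate the tuples arbitrarily.

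2. **With any fixed loss, the cost is polylogarithmic.** Fix η > 0 and a constant upper bound on ε. One seed of O(log⁶(ns/δ)) bits, never updated, serves every level from zero up to that bound (Theorem 3). Each request takes time polynomial in n, s, and 1/δ. The result covers every per-tuple randomizer within the bound.

Both relaxations in the second result are necessary. Serving all levels takes Ω(n) bits if η = 0 and δ ≤ n⁻², and also if δ = 0.

In both of our schemes, a response consists of a table and some auxiliary data, and it determines every response at a lower level. Collusion is therefore exactly useless. The entries of a table are not truly independent. However, count queries, and more generally one-pass algorithms with logarithmic memory, cannot tell the difference beyond error δ.

Section 2 discusses earlier work. Sections 3 and 4 set up the problem. Section 5 treats the lossless case, and Section 6 the case of a small loss. Section 7 concludes.

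## 2. RELATED WORK

**Multi-level release.** After [20], collusion-resistant release was obtained for geometric noise [11], Gaussian noise [14], and Laplace noise [13]. Andersson et al. [1] treat a broad class of additive noise. These methods keep earlier releases or their noise. Girgis et al. [10] minimize the randomness of multi-level local privacy. Each of their users holds a separate key, so the total is linear in n. Dwork, Naor, and Vadhan [7] showed that state matters for a different task, that of answering very many distinct queries.

**Privacy with few random bits.** Canonne, Su, and Vadhan [3] showed that d counting queries can be answered privately with O(log d) expected random bits, at a polynomial cost in accuracy. Ghentiyala [8] gave a polynomial-time version. Ghentiyala et al. [9] improve the tradeoff for linear queries, and Kalinin and Pagh [12] reduce the private randomness of the Gaussian mechanism. These works concern numerical answers at one privacy level.

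**Tools.** Theorem 1 uses random codebooks as in channel synthesis [4], followed by Newman's sampling argument [16]. The sampler of Section 6 combines merge-and-reduce [2], a smoothed form of threshold sampling [6], and Nisan's device of one hash function per tree level [17]. Liu et al. [15] smooth a selection rule so that it stays private when the codebook is known. Rapidly growing noise potentials are used by Dagan and Kur [5]. Our random walk is a discrete form of Walsh's process [18].

To our knowledge, no earlier work gives a multi-level scheme with sublinear memory and unconditional privacy, or a memory lower bound for holders that may correlate tuples.

## 3. PRELIMINARIES

Non-sensitive attributes are copied unchanged, so a dataset is a vector x ∈ [s]ⁿ. Two datasets are *neighbors* if they differ in one entry. A random output is **(ε, δ)-private** if

$$\Pr\nolimits_x[E]\le e^{\varepsilon}\Pr\nolimits_{x'}[E]+\delta$$

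for all neighbors x, x′ and all events E. The property survives post-processing. It holds if, for all neighbors, the log-likelihood ratio of the output exceeds ε with probability at most δ under x.

Let P(y|x) be a channel from [s] to [s], and let ν be a mixture of its rows. *Perturbation at level p* applies to each entry the channel

$$F_p(y|x)=pP(y|x)+(1-p)\nu(y).$$

Its privacy parameter is

$$\varepsilon(p)=\max_{y,x,x'}\ln\frac{F_p(y|x)}{F_p(y|x')},$$

where outputs that never occur are ignored. Uniform perturbation is the case where P is the identity and ν is uniform.

We use one fact from [20, Lemma 1 and Theorem 2]. For levels p₀ < … < p_m, the tables of *multi-pert* form a Markov chain x → Y_m → … → Y₀. The table Y_j is a uniform perturbation of x at level p_j, and Y_{j−1} is a uniform perturbation of Y_j at level p_{j−1}/p_j.

## 4. PROBLEM DEFINITION

A *holder with S bits* is a randomized program with read-only access to x and a memory of S bits. The memory is initialized from x in any way. On a request p, the holder may toss coins and use any amount of scratch space. It returns a response that includes a table y ∈ [s]ⁿ, and it may rewrite its memory. Nothing else survives to the next request.

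The holder is an **(η, δ)-scheme** for a set of levels if every finite sequence of requests from that set satisfies the following.

- **Accuracy.** In each table returned at level p, each entry y_t is within total variation distance δ of F_p(·|x_t).
- **Privacy.** For each level p, the responses at levels at most p are jointly ((1+η)ε(p), δ)-private.

Our lower bound assumes nothing more. Our schemes have two further properties, which correspond to the two goals of [20].

- **Nested.** The response at level p determines, without reference to x, the response at each level p′ ≤ p. Under any prior, a coalition then has the same posterior as its most trusted member. The order of requests is irrelevant.
- **ω-faithful.** Consider a read-once branching program of width ω that scans y₁, …, y_n. It may depend on x and p. Its acceptance probability on the table at level p is within δ of its acceptance probability under independent perturbation by F_p.

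Faithfulness with ω ≥ 2 implies accuracy. With ω = n + 1, it says that the answer to any count query is within total variation distance δ of its usual law. The bounds quoted in Section 1 hold for any ω polynomial in n. A holder that sends the tables alone keeps privacy and faithfulness.

| Symbol | Meaning |
|---|---|
| n, s | number of tuples, domain size |
| S | bits kept between requests |
| F_p, ε(p) | perturbation at level p and its privacy parameter |
| η, δ | relative loss in ε, additive error |
| ω | width of the programs that analyze a table |

Table 1: Notation

## 5. LOSSLESS MULTI-LEVEL PERTURBATION

This section concerns uniform perturbation of a binary attribute with values ±1. The levels are

$$p_j=\frac14+\frac{j}{4m},\qquad j=0,\dots,m,\tag{1}$$

where m ≥ 1. At level p we have E[x_t y_t] = p = tanh(ε(p)/2). In *multi-pert*, an entry changes between levels j − 1 and j with probability

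$$q_j=\frac{1-p_{j-1}/p_j}{2}\in\Big[\frac1{4m},\frac1{2m}\Big].$$

So about n/m entries change at each step. We show that the holder must pay for the fluctuation of this set, about √(n/m) bits per step, but not for the set itself.

### 5.1 Algorithm

Let Q_j(y) be the conditional probability in *multi-pert* that Y_j = y, given x and Y_{j−1}. For j = 0, condition on x only. Put λ = ⌈log₂(64nω/δ)⌉, and assume m ≤ n.

The quantity −log₂ Q_j(Y_j) is a sum of n independent terms. By symmetry, their law does not depend on x. Let μ_j be its mean.

For j ≥ 1, Bayes' rule shows that an entry changes with conditional probability between q_j/3 and 3q_j, and stays with conditional probability at least 1/6. Each term is thus O(log 2m), with second moment O(log²(2m)/m). By Bernstein's inequality,

$$|-\log_2Q_j(Y_j)-\mu_j|\le d_j\tag{2}$$

except with probability 2^{−λ}, where d₀ = O(λ√n) and d_j = O(λ²√(n/m)) for j ≥ 1. Call a table *typical* for step j if it satisfies (2).

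Let the codebook C_j contain each table independently with probability

$$r_j=\min\{1,\,2^{-\mu_j+d_j+4\lambda}\}.$$

For j = 0, 1, …, the holder draws Y_j from the typical tables of C_j, with probabilities proportional to Q_j. It approximates this draw as well as possible with ⌈2d_j⌉ + 6λ stored random bits. If there is no such table, it outputs a fixed one. The response at level p_j is (Y₀, …, Y_j). The proof shows how to avoid storing the codebooks.

THEOREM 1. *Let 1 ≤ m ≤ n, ω ≥ 2, and 0 < δ < 1/2. Binary uniform perturbation at the levels (1) has a nested, ω-faithful (0, δ)-scheme with O(√(nm) log²(nω/δ)) bits.*

PROOF. Compare the process with a *planted* one. There, the Y_j come from *multi-pert*, and Y_j is then inserted into a random codebook C_j.

Fix x and Y_{j−1}. Let a be the Q_j-mass of the typical tables, and let Z be the sum of Q_j(y)/r_j over the typical y ∈ C_j. Then E Z = a and Var Z ≤ 2^{−4λ}.

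Relative to the law of a random codebook, the planted pair (C_j, y) has density Q_j(y)1[y ∈ C_j]/r_j. With exact sampling, the actual pair has this density restricted to typical y and divided by Z. Their L₁ distance is at most

$$(1-a)+\mathbb E|Z-1|\le2(1-a)+2^{-2\lambda}.$$

In the planted process, E(1 − a) ≤ 2^{−λ}.

The expected number of typical tables in C_j is at most 2^{2d_j+4λ}. Except with probability 2^{−λ}, there are at most 2^{2d_j+5λ} of them, and the stored bits then sample within distance 2^{−λ}. Summing over j, the two processes are within total variation distance 4(m+1)2^{−λ} ≤ δ/8.

In the planted process, (C_i, Y_i)_{i≤j} is a post-processing of Y_j, and so is (ε(p_j), 0)-private. Since e^{ε(p_j)} ≤ 3, it is (ε(p_j), δ/2)-private in the actual process.

For fixed codebooks C = (C₀, …, C_m), consider two kinds of numbers in [0, 1]:

- for each j and each ordered pair of neighbors, the least additive error with which (Y₀, …, Y_j) satisfies the privacy inequality at ε(p_j);
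- for each j, x, and program of width ω, the acceptance probability on Y_j.

Averaged over C, the former are at most δ/2, and the latter are within δ/8 of their targets. There are 2^{poly(n,ω)} such numbers. By Hoeffding's inequality, some list of poly(nω/δ) choices of C reproduces all the averages within δ/2.

This list is independent of the data, so we make it part of the program. The holder stores a random index into it, in O(λ) bits. Mixing over the index gives privacy and faithfulness. The total memory is O(λ) + Σ_j(⌈2d_j⌉ + 6λ) = O(λ²√(nm)). □

### 5.2 Lower bound

Fix an (η, δ)-scheme with S bits for the levels (1), and put ζ = η + δ. Let X be uniform on {±1}ⁿ, and let X_{−t} be X without entry t. Entropy is measured in nats. Below, c is a sufficiently small absolute constant.

We first remove fresh coins and memory updates from the picture.

LEMMA 1. *There are finite-valued random variables R₀, …, R_m and tables Y₀, …, Y_m ∈ {±1}ⁿ such that R_j determines R₀, …, R_{j−1} and Y_j, and H(R_m | X) ≤ S. Moreover, u_{j,t} = E[X_t | X_{−t}, R_j] satisfies*

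$$\mathbb E\,|u_{j,t}-p_jY_{j,t}|\le4\zeta\quad\text{for all }j,t.\tag{3}$$

PROOF. Send an infinite sequence of requests at independent, uniformly chosen levels. Given X, the memory is a finite Markov chain, and it eventually enters a closed communicating class. By the ergodic theorem, the average of the tables returned at level p_j converges to a vector π_j ∈ [−1, 1]ⁿ. This vector is determined by X and the class.

Put R_j = (π₀, …, π_j). There are at most 2^S classes, so H(R_m | X) ≤ S.

The privacy inequality extends from finite to infinite sequences, by approximating events with cylinder events. Hence R_j is (ε′, δ)-private with ε′ = (1+η)ε(p_j). Accuracy gives E[X_t π_{j,t}] ≥ p_j − 2δ. Let Y_{j,t} be the sign of E[X_t | R_j], with ties set to 1. Then E[X_t Y_{j,t}] ≥ p_j − 2δ as well.

Let p′ = tanh(ε′/2) ≤ p_j + η. Given X_{−t}, let P₊ and P₋ be the laws of R_j when X_t = 1 and X_t = −1. Then u_{j,t} = (P₊ − P₋)/(P₊ + P₋), so

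$$\mathbb E[(u_{j,t}-p')_+\mid X_{-t}]=\frac{1-p'}2\sum(P_+-e^{\varepsilon'}P_-)_+\le\frac\delta2 .$$

The same bound holds for −u_{j,t}. The variable u_{j,t}Y_{j,t} − p_j therefore has mean at least −2δ, and its positive part has mean at most ζ. Its absolute value has mean at most 2ζ + 2δ, which gives (3). □

Fix j ≥ 1, and let Γ = {t : Y_{j,t} ≠ Y_{j−1,t}}. The next lemma shows that the holder cannot pack these changes into rare bursts.

LEMMA 2. *If m ≤ n and ζ ≤ c/m², then n/(8m) ≤ E|Γ| ≤ n/m and E|Γ|² ≤ 2(n/m)².*

PROOF. Suppose X_t is multiplied by a function of (X_{−t}, R_i) that is bounded by 1. By (3), replacing X_t with p_iY_{i,t} changes the expectation by at most 4ζ.

Put B_t = Y_{j,t}Y_{j−1,t} and r = p_{j−1}/p_j. Evaluate E[X_tY_{j−1,t}] in this way, once with i = j − 1 and once with i = j. This gives |E B_t − r| ≤ 32ζ. Doing the same for the product of two such terms gives |E B_tB_{t′} − r²| ≤ 256ζ for t ≠ t′.

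The indicator of t ∈ Γ is (1 − B_t)/2. Thus

$$|\Pr[t\in\Gamma]-q_j|\le16\zeta,\qquad\Pr[t,t'\in\Gamma]\le q_j^2+80\zeta .$$

Summing over t and t′ proves the lemma. □

THEOREM 2. *There is an absolute constant c > 0 such that, if 1 ≤ m ≤ cn and η + δ ≤ c/m², every (η, δ)-scheme for binary uniform perturbation at the levels (1) has*

$$S=\Omega\Big(\min\Big\{\sqrt{nm},\ \frac1{\eta+\delta}\Big\}\Big).$$

PROOF. Fix j ≥ 1. Let f = −ln Pr[R_j | X, R_{j−1}], evaluated at the realized values, and let h_j = E f. By the chain rule, Σ_j h_j ≤ S. Define

$$L=512(h_j+1),\qquad\psi=e^{-f/L},\qquad Z_t=X_tY_{j,t},\qquad v_t=u_{j,t}Y_{j,t}.$$

Given (X_{−t}, R_j), the sign Z_t has mean v_t. If a quantity g takes the values g⁺ and g⁻ when Z_t = 1 and Z_t = −1, then

$$\mathbb E[(Z_t-v_t)g\mid X_{-t},R_j]=\tfrac12(1-v_t^2)(g^+-g^-).\tag{4}$$

Let A_t be the event that t ∈ Γ and |u_{i,t} − p_iY_{i,t}| ≤ 1/8 for both i = j − 1 and i = j. It is determined by (X_{−t}, R_j). By (3), the probability that t ∈ Γ while A_t fails is at most 64ζ. We estimate

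$$\Theta=\sum_t\mathbb E[\psi\,(Z_t-v_t)\,1_{A_t}]$$

in two ways.

*From below.* On A_t we have 1/8 ≤ v_t ≤ 5/8 and u_{j−1,t}Y_{j,t} ≤ −1/8. So passing from R_{j−1} to R_j multiplies the odds of X_t = Y_{j,t} by at least (9/7)² > e^{1/2}. By Bayes' rule, f⁻ ≥ f⁺ + 1/2. Hence ψ⁺ − ψ⁻ ≥ ψ⁺/(4L) ≥ ψ/(4L), and (4) gives

$$\Theta\ge\frac{1}{16L}\big(\mathbb E[\psi|\Gamma|]-64\zeta n\big).$$

We have Pr[f > L] ≤ 1/512. By Cauchy–Schwarz and Lemma 2, this event contributes at most n/(16m) to E|Γ|. So E[ψ|Γ|] ≥ n/(16em), and Θ ≥ n/(800mL).

*From above.* Let G = Σ_{t∈Γ}(Z_t − p_j). Since 0 ≤ ψ ≤ 1, (3) gives Θ ≤ E|G| + 132ζn.

Put b = √(n/m), and let χ be G/b clipped to [−1, 1]. Changing Z_t changes χ by at most 2/b. Applying (4) to χ and using (3),

$$\mathbb E[G\chi]\le\mathbb E|\Gamma|/b+4\zeta n\le b+4\zeta n.$$

Since |G| ≤ Gχ + b, we obtain Θ ≤ 2√(n/m) + 136ζn.

The two estimates give h_j + 1 = Ω(min{√(n/m), 1/(ζm)}), with a constant that does not depend on c. The minimum is at least c^{−1/2}, so the term 1 can be dropped when c is small. Summing over j finishes the proof. □

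For η = 0 and inverse-polynomial δ ≤ n⁻², Theorems 1 and 2 agree up to a factor O(log² n). Taking m = ⌊cn⌋ shows that a lossless holder serving all of [1/4, 1/2] needs Ω(n) bits.

**Remark.** If δ = 0, even the single level 1/4 needs Ω(n) bits, for any η. Pure privacy forces R₀ to have the same support on all datasets, so R₀ takes at most 2^S values. On the other hand, I(X; R₀) ≥ Σ_t I(X_t; Y_{0,t}) = Ω(n).

## 6. MINIMIZING SPACE UNDER A SMALL LOSS

We return to a general pair P, ν. Fix constants ε* > 0 and 0 < η < 1. The levels are all p ∈ [0, p*], where ε(p*) ≤ ε*. Replacing P by F_{p*} and rescaling, we may assume p* = 1. By adding dummy tuples, we may assume n = 2^d.

### 6.1 Algorithm

The algorithm has two parts. A random walk produces the perturbed value of a tuple through many rounds, each revealing very little. A sampler then carries out one round for all n tuples from a few random bits. The sampler distorts each round's privacy loss, but over many small rounds these distortions largely cancel.

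Both parts use an integer Λ = ⌈C log(nsω/δ)⌉, where C is a sufficiently large constant depending on ε* and η.

**The walk.** Define

$$g_y(x)=\frac{P(y|x)}{\nu(y)}-1,\qquad r=\max_{y,x,x'}|g_y(x)-g_y(x')|,$$

$$B=\lceil2e^{\varepsilon^*}\rceil,\qquad a=1/\lceil12B^2/\eta\rceil,\qquad J=\lceil16B^2\Lambda^{3/2}/\eta\rceil.$$

Let T ≥ 0 be the least integer with (1+a)^{−T} r ≤ δ/(2n). For 0 ≤ j ≤ T, put p_j = (1+a)^{j−T} and H_j = (1+a)p_j.

A state is either the *center*, of height 0, or a pair (y, h) of a value y and a height h > 0. The *reference walk* starts at the center. In phase j = 1, …, T it makes 1 + 2J²⌈log₂(2/a)⌉ moves, using the grid of multiples of H_j/J:

- From the center, it moves to (y, H_j/J), with y drawn from ν.
- At height H_j, it stays.
- Otherwise it keeps y and moves to the nearest grid height strictly above or strictly below, with the probabilities that preserve the mean height. Height 0 means the center.

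Put Φ_x(y, h) = 1 + h g_y(x), and Φ_x = 1 at the center. Since Σ_y ν(y)g_y(x) = 0, Φ_x is a martingale under the reference walk. A tuple with value x moves with the reference probabilities multiplied by Φ_x(new state)/Φ_x(old state). Each move is one *round*, in which the tuple emits its new state.

Every phase ends with a *reading round*, and phase 0 consists of a reading round alone. In it, each tuple emits an independent pair (u, y′), where u is uniform on {1, …, N}, N = ⌈4n/δ⌉, and y′ is drawn from ν.

A level p ∈ (p_{j−1}, p_j] is served by phase j. Let h̄_j be the mean height of the reference walk after that phase. The table entry is the walk's current value if the height is positive and u ≤ Np/h̄_j. Otherwise it is y′. A level p ≤ p₀ is served by phase 0, and the entry is y′.

**The sampler.** Let W = AΛ, where A ≥ 16 is a constant chosen in Lemma 6. Put κ = ln W and τ = e^{−8W}.

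Define an even C¹ function V as follows. For z ≥ 0, start with V(z) = sec(z/W). Once V′ reaches κV/W, continue with V′ = κV/W. Once V′ reaches 1, continue with slope 1. Let φ be the probability density proportional to e^{−V} on [−4W, 4W], and zero elsewhere.

Place the tuples at the leaves of a complete binary tree. Each node will hold a list of weighted strings, with one letter for each leaf below it.

All nodes at height i share one hash function U_i. Let 2^b be the least power of two that is at least τ^{−14}. Read a string y as the coefficients of a polynomial over GF(2^b), evaluate it at a random point c_i, and read the result as an integer k_i(y). Set

$$U_i(y)=(\xi_i+\xi_i'\,k_i(y))\bmod1,$$

where ξ_i and ξ′_i are uniform on [0, 1). All these choices are independent. Figure 1 gives the sampler in exact arithmetic. Appendix 2 shows that O(Λ) bits per real number are enough.

---

**Algorithm** *tree-sample*(P₁, …, P_n)

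/* P_t is the distribution of the next symbol of tuple t */

1. At leaf t, list ⌈1/τ⌉ distinct copies of each symbol in the support of P_t, dividing its probability equally among them.
2. For i = 1, …, d, and for each node at height i:
   - (a) Form the *candidates*: all concatenations y of a string from the left child and a string from the right child. Let w(y) be the product of their weights.
   - (b) Put z(y) = ln(w(y)/U_i(y)) + 12W.
   - (c) List the candidates with |z(y)| ≤ 4W, with weights ŵ(y) = φ(z(y)) w(y)/U_i(y).
   - (d) If the list is empty or longer than τ^{−3}, abort and return the first symbol in the support of each P_t.
3. Choose a string at the root with probability proportional to its weight, and return its symbols.

Figure 1: Sampling one round for all tuples

---

**The scheme.** The holder stores a seed with a separate portion for each round. On a request p, it replays all rounds through the phase that serves p, calling *tree-sample* for each. It returns the emitted symbols and the table read from them. The scheme is nested by construction.

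### 6.2 Theoretical analysis

Call a round **γ-gentle** if, for any fixed history of a tuple, changing its value changes the probability of each next symbol by a factor between e^{−γ} and e^{γ}. Reading rounds are 0-gentle. We first analyze the walk with truly independent coins.

LEMMA 3. *With independent coins, each table entry at level p is within total variation distance δ/(2n) of F_p. If p ∈ (p_{j−1}, p_j], then ε(p) ≥ rp_j/(2B), and the symbols of a tuple through phase j are ((1+η/2)ε(p), 0)-private. Each move in phase i is (4Brp_i/J)-gentle.*

PROOF. Since ν is a mixture of rows, 1 + g_y(x) ∈ [2/B, B/2] and |g_y(x)| ≤ r ≤ B/2. Hence, for 0 ≤ h ≤ 1 + 1/B,

$$1/B\le1+hg_y(x)\le B.$$

All heights lie in this range, and F_h(y|x) = ν(y)(1 + h g_y(x)) is a channel there. The function

$$h\mapsto\ln\frac{1+hg_y(x)}{1+hg_y(x')}$$

is monotone, vanishes at 0, and is 2Br-Lipschitz. Its maximum over y, x, x′ is ε(h), and ε(h) ≥ hr/B. This gives the lower bound on ε(p). It also gives gentleness, since a move in phase i changes the height by at most H_i/J ≤ 2p_i/J.

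The probability of a path under x is its reference probability times Φ_x of its last state. So the symbols through phase j are (ε(H_j), 0)-private. Since H_j ≤ (1+3a)p,

$$\varepsilon(H_j)\le\varepsilon(p)+6Brap\le(1+6B^2a)\,\varepsilon(p)\le(1+\eta/2)\,\varepsilon(p).$$

In the reference walk, the current value has law ν given the sequence of heights. By the path formula, the heights therefore have the same law under every x, and at height h the value has law F_h(·|x). At the center, y′ has law F₀. So "the current value, or y′ at the center" has law F_{h̄_j}(·|x).

After the first move of a phase, the height is a reflecting simple walk on J + 1 grid points. It reaches the top in expected time at most J² from any start. Each block of 2J² moves thus succeeds with probability at least 1/2, and h̄_j ≥ (1 − a/2)H_j ≥ p_j.

The table entry consequently has law F_{p′} with |p′ − p| ≤ 2/N ≤ δ/(2n). For p ≤ p₀, the distance between ν and F_p is at most p₀r ≤ δ/(2n). □

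We now turn to the sampler. Let K be the number of rounds, let Σ be the alphabet of a round, and put β = e^{−2Λ}. In the next three lemmas, Λ is sufficiently large in terms of A, and

$$n,\ K,\ |\Sigma|,\ \omega\le e^{\Lambda/100}.\tag{5}$$

LEMMA 4. *For fixed P₁, …, P_n, let σ₁, …, σ_n be the symbols returned by* tree-sample.

*(a) With probability at least 1 − β, there is no abort, and the total weight at the root is within β of 1.*

*(b) For any stochastic ω × ω matrices M_t(σ), the mean of M₁(σ₁)⋯M_n(σ_n) is within β of its mean under independent sampling, in the maximum row-sum norm.*

*(c) Fix t. Let z₁, …, z_d be the z-values of the chosen string's substrings at the ancestors of leaf t. Then (σ_t, z₁, …, z_d) is within total variation distance β of P_t ⊗ φ^{⊗d}.*

PROOF. See Appendix 1. □

Suppose that one tuple changes its value. Only the lists above its leaf change. If a candidate's log-weight falls by ℓ, its z-value falls by ℓ too. So, as long as a string stays in the lists for both datasets, the logarithm of the ratio of its two weights evolves as

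$$\ell_i=\ell_{i-1}+V(z_i-\ell_{i-1})-V(z_i).\tag{6}$$

The shape of V controls this recursion. Its wide middle keeps the variance small, and its slowly steepening sides limit the worst case.

LEMMA 5. *Let z₁, …, z_d be independent with density φ. Let |ℓ₀| ≤ γ, θ ≥ 1, and θγ ≤ Λ^{−1/2}. The event 𝒢 = {Σ_i V(z_i) ≤ Λ} fails with probability at most n⁴e^{−Λ/2}. On 𝒢, every i satisfies |ℓ_i| ≤ γΛ^{1/4} and |z_i − ℓ_{i−1}| ≤ 4W. For an absolute constant C₀,*

$$\mathbb E\big[1_{\mathcal G}\,e^{\theta(\ell_d-\ell_0)}\big]\le1+C_0\,\theta^2\gamma^2d/W^2.$$

PROOF. By construction, V ≥ 1 and

$$|V'|\le\min\{V^2/W,\ \kappa V/W,\ 1\},\qquad V''\le2V^3/W^2\ \text{ almost everywhere}.$$

The first piece of V has length less than πW/2, and the second has length at most W. Hence V(z) ≥ W for |z| ≥ 4W − 1.

Comparing integrals over [−4W, 4W] and [−W, W] gives

$$\mathbb E\,e^{V/2}\le\frac{8We^{-1/2}}{2We^{-\sec1}}<16.$$

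So every fixed moment of V is O(1). By Markov's inequality, 𝒢 fails with probability at most 16^d e^{−Λ/2} = n⁴e^{−Λ/2}.

On [z − 1, z + 1], the function V is at most 2V(z). For |ℓ| ≤ 1, the increment Δ = V(z − ℓ) − V(z) therefore satisfies

$$|\Delta|\le|\ell|\min\{4V(z)^2/W,\ 2\kappa V(z)/W,\ 1\}.\tag{7}$$

On 𝒢, induction gives |ℓ_i| ≤ γe^{2κΛ/W} = γW^{2/A} ≤ γΛ^{1/4} ≤ 1/θ. Also V(z_i) ≤ Λ < W, so |z_i| < 4W − 1. This proves the claims on 𝒢.

Now let θ|ℓ| ≤ 1. Since φ and V are even,

$$\mathbb E\Delta=\tfrac12\mathbb E[V(z-\ell)+V(z+\ell)-2V(z)]=O(\ell^2/W^2).$$

By (7), EΔ² = O(ℓ²/W²) and |θΔ| ≤ min{1, 4V(z)²/W}. For |u| ≤ 1 we have e^u ≤ 1 + u + u² ≤ 1 + 2|u|. Thus, for an absolute constant C₁,

$$\mathbb E\,e^{\theta\Delta}\le1+C_1\theta^2\ell^2/W^2,\qquad\mathbb E[e^{\theta\Delta}(\ell+\Delta)^2]\le(1+C_1/W)\,\ell^2 .$$

Let m_i(ℓ) be the expectation, given ℓ_i = ℓ, of e^{θ(ℓ_d−ℓ_i)} on the event that θ|ℓ_k| ≤ 1 for all k ≥ i. Backward induction with the last display gives m_i(ℓ) ≤ 1 + b_iθ²ℓ², where

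$$b_d=0,\qquad b_{i-1}=(1+C_1/W)\,b_i+C_1/W^2 .$$

Since d ≤ W, we get b₀ = O(d/W²). The event in the definition of m₀ contains 𝒢. □

The next lemma applies to any K-round procedure in which each tuple emits symbols according to its own value and history, and round i is γ_i-gentle for some finite γ_i.

LEMMA 6. *Fix Q ≥ 1, and take A ≥ 16 with A² ≥ 4C₀Q. Running all rounds through the finite-precision* tree-sample *uses O(KΛ²) random bits and has the following properties.*

*(i) A width-ω program that scans the tuples' symbol sequences has acceptance probability within e^{−Λ} of its value under independent coins.*

*(ii) Suppose that, under independent coins, the first k symbols of a tuple are (ε, 0)-private. Suppose that α ∈ [e^{−Λ/100}, 1] satisfies*

$$\max_{i\le k}\gamma_i\le\alpha\Lambda^{-3/2},\qquad\sum_{i\le k}\gamma_i^2\le Q\alpha^2 .$$

*Then the output of the first k rounds is (ε + α, e^{ε−Λ/10})-private.*

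PROOF. By Appendix 2, a round uses O(Λ²) bits and differs from its exact version with probability at most β. We analyze the exact version and then add this error.

(i) Replace the rounds by independent sampling one at a time, starting from the last. At the round being replaced, fix the history and average over the later rounds, which are independent across tuples. The program's action on tuple t becomes a stochastic matrix M_t(σ_t). By Lemma 4(b), each replacement costs at most β. The total error is at most 2Kβ ≤ e^{−Λ}.

(ii) Let x and x′ differ at tuple t. We give the adversary more than the output, namely the hash functions and the chosen root string of each of the first k rounds. The hash functions have the same law under both datasets.

Generate this view under x. Call a round *good* if its z-values above leaf t lie in 𝒢, and the event of Lemma 4(a) holds for both datasets, given the same history and hash functions. Each round fails to be good with probability at most 3β + n⁴e^{−Λ/2}.

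In a good round, Lemma 5 shows that the chosen string also survives under x′, and that (6) applies. The round adds at most ℓ_d + 3β to the log-likelihood ratio, where 3β accounts for the two total weights.

The sum of ℓ₀ over the rounds is the log-likelihood ratio of tuple t's symbols under independent coins, so it is at most ε. Write D_i for the value of ℓ_d − ℓ₀ in round i. If all rounds are good, the total log-likelihood ratio is at most

$$\varepsilon+\sum_{i\le k}D_i+3K\beta .$$

Take θ = Λ/α. The variable 1_𝒢 e^{θD_i} is at most 3, and we set it to zero on an abort. By Lemmas 4(c) and 5, its mean given the history is at most 1 + C₀θ²γ_i²d/W² + 3β. Multiply over the rounds and apply Markov's inequality:

$$\Pr\Big[\text{all rounds good},\ \sum_iD_i>\frac\alpha2\Big]\le\exp\Big(-\frac\Lambda2+\frac{C_0Qd}{A^2}+3K\beta\Big)\le e^{1-\Lambda/4}.$$

Here we used d ≤ Λ. Since 3Kβ ≤ α/2, the log-likelihood ratio exceeds ε + α with probability at most

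$$e^{1-\Lambda/4}+K(3\beta+n^4e^{-\Lambda/2})\le e^{-\Lambda/5}.$$

Finite precision adds at most (1 + e^{ε+1})Kβ to the additive error. The sum is at most e^{ε−Λ/10}. □

THEOREM 3. *Fix ε\* > 0 and 0 < η < 1. Let P be a rational channel on [s], let ν be a rational mixture of its rows, and let p\* be rational with ε(p\*) ≤ ε\*. For all n, ω ≥ 2, and 0 < δ < 1/2, the levels [0, p\*] have a nested, ω-faithful (η, δ)-scheme whose only memory is a fixed random seed of*

$$O(\log^6(ns\omega/\delta))$$

*bits. Each response is computed deterministically from x, p, and the seed, in time polynomial in n, s, ω, 1/δ, and the input length. The constant factor and the degree of the polynomial depend only on ε\* and η.*

PROOF. There are O(Λ) phases of O(Λ³) rounds each, so K = O(Λ⁴). Each round's alphabet has size at most s·max{J + 1, N}. So (5) holds when C is large. The seed has O(KΛ²) = O(Λ⁶) bits, and every list has e^{O(Λ)} entries.

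A table entry is a function of its tuple's symbols. Lemmas 3 and 6(i) therefore give faithfulness with error at most δ/2 + e^{−Λ} ≤ δ.

Phase 0 does not depend on x. For p ∈ (p_{j−1}, p_j], put α = ηrp_j/(4B). Lemma 3 gives α ≤ ηε(p)/2. The minimality of T gives α ≥ ηδ/(16nB) ≥ e^{−Λ/100}, and r ≤ B/2 gives α ≤ 1.

A move in phase i ≤ j is γ-gentle with

$$\gamma=\frac{4Brp_i}{J}=\frac{16B^2}{\eta J}\,(1+a)^{i-j}\,\alpha\le\alpha\Lambda^{-3/2}.$$

Each phase has O(J²) moves, and the factors (1+a)^{2(i−j)} form a geometric series. So the squares of these numbers sum to at most Qα², where Q depends only on ε* and η. We choose A for this Q, and then C.

By Lemmas 3 and 6(ii), the response at level p is ((1+η)ε(p), δ)-private. It determines all responses at lower levels, so the same guarantee covers the whole coalition. □

## 7. CONCLUSIONS

The memory needed for multi-level perturbation depends sharply on whether any privacy loss is allowed. For a binary attribute, evenly spaced levels, small δ, and no loss in ε, it grows as √(nm) up to logarithmic factors, until it becomes linear in n. For bounded ε, any fixed relative loss reduces it to a polylogarithmic seed for all levels together.

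The polynomial in Theorem 3 has a large degree, so the scheme is not yet a practical replacement for *multi-pert*. It remains open to obtain near-linear time, to attain Theorem 1 efficiently, and to find the exact dependence on η between the two regimes.

## Appendix 1. Proof of Lemma 4

**One node.** A candidate is listed exactly when τ² ≤ w/U ≤ τ. Since φ ≤ 1, all listed weights are at most τ, and this also holds at the leaves. So all candidate weights are at most τ².

The values of U that list a candidate therefore form the interval [w/τ, w/τ²], which lies inside [0, 1]. Substituting z for U shows that, for any bounded measurable g,

$$\mathbb E[\hat w(y)\,g(y,z(y))]=w(y)\int\varphi(z)\,g(y,z)\,dz.\tag{8}$$

Fix the hash functions below height i. Consider a node at height i with at most τ^{−6} candidates, of total weight at most 2.

Two distinct candidates share a value of k_i with probability at most n/2^b. So all values are distinct except with probability nτ² ≤ τ. Given such a point c_i, the numbers U_i(y) are uniform and pairwise independent.

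The expected length of the list is at most 2τ^{−2}, so the list is too long with probability at most 2τ.

For g with values in [0, 1], the sum Σ_y ŵ(y)g(y, z(y)) has the mean given by (8) and variance at most 2τ. Put ρ = τ^{1/4}. By Chebyshev's inequality, the sum is within ρ of its mean except with probability 2√τ.

We apply this from the leaves upward, to at most ω² + 1 functions per node. Each function is determined by the lower hash functions. The total failure probability is O(nω²√τ). Assume from now on that nothing fails.

**Parts (a) and (b).** For a string y, let M(y) be the ordered product of the matrices of its symbols. At each node, consider the weighted sum of M(y) over its list.

At a leaf, this sum equals the mean under independent sampling. At an internal node, the sum over the candidates is the product of the two children's sums. Using the entries of M(y) as the functions g, the largest error e_i at height i satisfies

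$$e_0=0,\qquad e_i\le2e_{i-1}+e_{i-1}^2+\omega\rho .$$

Thus e_i ≤ n²ωρ ≤ e^{−31Λ} for all i.

Each row sum of a node's matrix is the node's total weight. So every total weight is within e^{−31Λ} of 1. This justifies the bound of 2 used above, and shows that no list is empty. Part (a) follows. Dividing by the root's weight and adding the failure probability gives (b).

**Part (c).** Fix a measurable function g(σ, z₁, …, z_d) with values in [0, 1]. Let g_i be its integral against φ in the variables z_{i+1}, …, z_d. Let G_i be the weighted sum of g_i over the list at the height-i ancestor of leaf t. Then G₀ is the mean of g under P_t ⊗ φ^{⊗d}.

By (8) and the concentration bound, G_i is within ρ of G_{i−1} times the total weight of the sibling. Hence |G_d − G₀| = O(d e^{−31Λ}).

Given the hash functions, the mean of g under the sampler is G_d divided by the root's weight. Its overall mean is therefore within β of G₀. Since g was arbitrary, (c) follows. □

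## Appendix 2. Finite precision

Implement step 3 of *tree-sample* by comparing a uniform real number with the cumulative normalized weights, in lexicographic order. Truncate this number and all ξ_i, ξ′_i to b′ bits. Compute the logarithms of weights with additive error 2^{−b′} per operation. We couple this computation with the exact one.

Put λ = τ⁷. The exact run examines at most nτ^{−6} candidates, and each has a uniform hash value given the lower levels. So, except with probability O(nτ), every hash value is at least λ away from 0 and 1, and every z-value is at least λ away from ±4W.

On this event, each ln U is computed with error O(2^{b−b′}/λ). A listed log-weight equals z − V(z) plus a constant, which is 2-Lipschitz in z. The value z involves the log-weights of two children. Errors therefore grow by a factor of at most 4 per level, and they remain O(n²2^{b−b′}/λ).

A suitable b′ = O(Λ) makes these errors smaller than λ. The two runs then have the same lists and abort together. Their cumulative probabilities at the root differ by O(λ), so they choose different strings with probability O(τ^{−3}λ).

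The total probability of disagreement is below β. A call uses O((d+1)(b + b′)) = O(Λ²) random bits. It takes e^{O(Λ)} time, apart from a polynomial factor for reading the input probabilities.
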